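# Tight Uphill Bounds for Column Subset Selection with Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Column Subset Selection (CSS) problem asks for $k$ columns of a matrix whose span leaves a small squared Frobenius residual. Zou, Huang, Xu, Wang and Feng proposed a local search that accepts only error-reducing swaps, and asked for multi-swap versions. We determine how far a swap-based search from an arbitrary starting solution must let the error *increase*.

For swaps of at most $p<k$ columns, we construct matrices on which the error must rise to nearly $k-p+1$ times its initial value before any prescribed approximation ratio is reached. This is optimal up to an absolute constant: on every matrix, a rise by a factor $O(k-p+1)$ suffices to reach ratio $k+1$.

For the increase allowed in one step, there is a sharp threshold at $2$. If a step may multiply the error by at most $\rho<2$, no finite ratio can be guaranteed, even with swaps of $k-1$ columns. For every fixed $\rho>2$, single swaps reach ratio $O(k)$, the optimal order, from every start. The upper bounds prove that suitable paths exist and make no claim about running time.

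## 1 Introduction

Selecting a few columns of a data matrix is a common form of dimensionality reduction. Unlike singular vectors, the selected columns keep their meaning as features. We study the following problem, with $2\le k<d$ throughout.

**Definition 1.1.** *For $A\in\mathbb R^{n\times d}$, a solution is a set $S\subseteq[d]$ of size $k$, and its error is $f(S)=\|A-A_SA_S^\dagger A\|_F^2$. Let $\tau=\|A-A_k\|_F^2$, where $A_k$ is a best rank-$k$ approximation. A solution is $\alpha$-approximate if $f(S)\le\alpha\tau$.*

Volume sampling gives ratio $k+1$, which is the best possible in the worst case [3], and it runs in polynomial time [4, 5]. Local search is a simple alternative that performs well in experiments [2]. Zou et al. [1] combine adaptive sampling [6] with sampled single swaps, and state an expected ratio of $53(k+1)$ in time $O(ndk^4\log k)$. Their analysis rests on the claim that a solution of ratio at least $25(k+1)$ can be improved by one swap [1, Lemma 3.8]. They leave multi-swap algorithms as a future direction.

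There are two natural ways to strengthen such a search: exchange more columns at once, or accept some moves that increase the error. The next definition covers both.

**Definition 1.2.** *A $p$-swap path is a sequence of solutions $S_0,\dots,S_m$ with $|S_t\setminus S_{t+1}|\le p$. It has height at most $B$ if $f(S_t)\le Bf(S_0)$ for all $t$. It has slope at most $\rho$ if $f(S_{t+1})\le\rho f(S_t)$ for all $t$.*

### 1.1 Our Contribution

We prove matching bounds on the height and the slope needed from a worst-case start. Table 1 summarizes them.

- **Lower bounds (Theorem 3.2).** Reaching any prescribed ratio can require height nearly $k-p+1$. It can also require slope nearly $2$, even for $p=k-1$. These bounds apply to every rule for choosing moves, and they hold for almost all starting solutions of the constructed matrices.
- **Optimal height (Theorem 3.7).** Height $O(k-p+1)$ always suffices to reach ratio $k+1$. Moreover, any two solutions are joined by single swaps whose errors are at most $O(k)$ times the larger endpoint error. In particular, a global optimum is always reachable with height $O(k)$.
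- **Optimal slope (Theorem 3.11).** For every fixed $\rho>2$, single swaps of slope at most $\rho$ reach ratio $O(k)$.

None of the bounds depends on $n$, $d$ or the condition number.

**Table 1:** Ratio reachable from every starting solution. Here $C$ is an absolute constant and $C_\rho$ depends only on $\rho$.

| Swap size | Restriction on the path | Ratio |
|---|---|---|
| $1\le p\le k-1$ | height at most $B<k-p+1$ | unbounded |
| $1\le p\le k-1$ | height at most $C(k-p+1)$ | $k+1$ |
| $k/2\le p\le k-1$ | height at most $(1+\varepsilon)(k-p+1)$ | at most $(1+1/\varepsilon)(k+1)^2$ |
| $k-1$ | slope at most $\rho<2$ | unbounded |
| $1$ | slope at most $\rho$, where $\rho>2$ | at most $C_\rho k$ |

The construction also shows that [1, Lemma 3.8] is false as a statement about an arbitrary current solution on a full-rank matrix. Its proof depends on [1, Lemma 3.3], whose proof equates $1/\lambda_{\min}$ of a Gram matrix with $\lambda_{\max}$. We do not analyze the particular random initialization of [1].

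### 1.2 Related Work

The closest earlier lower bound that we know is due to Madan et al. [7], who show that single-swap local optima can be arbitrarily bad for A-optimal design. Cortinovis and Kressner [8] show that forward greedy selection can fail for CSS. Colbrook and Stepaniants [9] show that adaptive sampling with exactly $k$ columns can have exponential expected ratio. Exchanges guided by volume are analyzed in [10, 11], and Bansal and Xu [12] give poor multi-swap local optima for volume under partition constraints. These results do not quantify the increase in residual error needed to leave a local optimum.

Height is a multiplicative version of the depth used in simulated annealing [13], and slope corresponds to threshold accepting [14]. Our potential is a normalization of the conditional expectation used in [4, 5]. The stability and negative correlation properties that we use go back to [18]. Our inductions over partial solutions follow the local-to-global pattern of [19], and the shift in Lemma 3.9 is in the spirit of the barrier method [20].

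## 2 Preliminaries

Write $U+j=U\cup\{j\}$, $z^S=\prod_{j\in S}z_j$ and $\partial^U=\prod_{j\in U}\partial/\partial z_j$. Let $\mathbf 1_N$ be the indicator vector of $N$. Let $K=A^\top A$, with principal submatrices $K_S$.

A real polynomial is *stable* if it is identically zero or has no zero at which all variables have positive imaginary part. We use three known facts.

- **(F1)** [15, Proposition 2.1 and Lemma 2.4] If the $M_i$ are positive semidefinite, then $\det(\sum_ix_iM_i)$ is stable. Stability is preserved by differentiation, positive scaling of variables, identification of variables, and fixing a variable to a real value. It is also preserved by the inversion $g\mapsto x^{\deg_xg}g(-1/x)$ in one variable.
- **(F2)** [16, Theorem 5.6] A multiaffine stable polynomial $g$ satisfies $\partial_ag\,\partial_bg\ge g\,\partial_a\partial_bg$ at every real point.
- **(F3)** [17, Proposition 2.2 and Section 2.2] Let $g\ne0$ be stable and homogeneous of degree at least two, with nonnegative coefficients. Its Hessian $H$ at $\mathbf 1$ has exactly one positive eigenvalue. Consequently $(\mathbf 1^\top Hv)^2\ge(\mathbf 1^\top H\mathbf 1)(v^\top Hv)$ for every $v$.

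**Reduction to positive definite $K$.** In proving upper bounds we may assume $K\succ0$. Indeed, replace $K$ by $K+\eta I$. The error of $S$ becomes
$$\sum_{j\notin S}\big(K_{jj}+\eta-K_{jS}(K_S+\eta I)^{-1}K_{Sj}\big).$$
This tends to $f(S)$ as $\eta\to0$, because $K_{Sj}$ lies in the range of $K_S$. The rank-$k$ error tends to $\tau$. There are finitely many paths without repeated solutions, so one path works along a sequence $\eta\to0$, and non-strict inequalities pass to the limit.

**The potential.** Let $E_l(z)=\sum_{|S|=l}\det(K_S)z^S$. For $|U|\le k$, define
$$P(U)=\partial^UE_k(\mathbf 1),\qquad Q(U)=\partial^UE_{k+1}(\mathbf 1),\qquad \gamma(U)=Q(U)/P(U).$$
The ratio $\det K_{S+j}/\det K_S$ is the squared distance from column $j$ to the span of $A_S$. Hence $\gamma(S)=f(S)$ for every solution. Also $\gamma(\emptyset)=e_{k+1}(\lambda)/e_k(\lambda)\le\tau$, where $e_l(\lambda)$ is the $l$-th elementary symmetric function of the eigenvalues of $K$.

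The *deficit* of $U$ is $r=k-|U|$. For $r\ge1$ and $j\notin U$, put
$$\pi^U_j=P(U+j)/P(U),\qquad\Delta^U_j=\gamma(U+j)-\gamma(U).$$
Counting gives $\sum_jP(U+j)=rP(U)$ and $\sum_jQ(U+j)=(r+1)Q(U)$. Therefore
$$\sum_{j\notin U}\pi_j^U=r,\qquad\sum_{j\notin U}\pi_j^U\Delta_j^U=\gamma(U).\tag{1}$$
In particular, some $j$ satisfies $\gamma(U+j)\le(1+1/r)\gamma(U)$. Repeating this choice gives a *$\gamma$-greedy completion* of $U$, with error at most $(r+1)\gamma(U)$. Let $S^\circ$ be such a completion of $\emptyset$. It is $(k+1)$-approximate.

## 3 Uphill Bounds for Local Search on the CSS Problem

We first construct the hard matrices, then prove the matching bound on height, and finally the matching bound on slope. The theorems are proved here, and all lemmas are proved in Appendix A.1.

### The lower bounds

The matrix has $k$ heavy columns, which form the only good solution, and many light columns in a slightly tilted hyperplane. The light columns lie on a short arc of a moment curve. As a result, any $k-h$ of them span almost the same subspace, and the search gains nothing from its choice of which ones to keep.

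Fix $1\le p\le k-1$. Let $\beta_h=1$ for $0\le h<k-p$, and let $\beta_h=k-p+1$ for $k-p\le h\le k-1$.

**Lemma 3.1.** *Let $D\ge k$ and $0<\varepsilon<1$. There are weights $\nu_1,\dots,\nu_k>0$, a nonzero $\xi\in\mathbb R^k$, and vectors $b_1,\dots,b_D\in\mathbb R^k$, any $k$ of them independent, with the following property. Write $\|y\|_\nu^2=\sum_j\nu_jy_j^2$. Let $J\subseteq[k]$ have size $h\le k-1$, and let $I\subseteq[D]$ have size $k-h$. If $y\in\mathbb R^k$ vanishes on $J$, $s\in\mathbb R$, and $y-s\xi\perp b_i$ for all $i\in I$, then*
$$\|y\|_\nu^2\ge(1-\varepsilon)\beta_hs^2\|\xi\|_\nu^2.$$

**Theorem 3.2.** *Let $1\le p\le k-1$, $\alpha\ge1$ and $0<\varepsilon<1/2$. There are a matrix with $k+1$ rows and rank $k+1$, and a family $\mathcal L$ containing at least a $1-\varepsilon$ fraction of its solutions, with the following properties.*

1. *All members of $\mathcal L$ have the same error $F>\alpha\tau$.*
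2. *Every $p$-swap path from $\mathcal L$ to an $\alpha$-approximate solution contains a solution of error at least $(1-\varepsilon)(k-p+1)F$.*
3. *If $p=k-1$, every $p$-swap that leaves $\mathcal L$ multiplies the error by at least $2(1-\varepsilon)$.*

*Proof.* Choose $D$ with $\binom Dk\ge(1-\varepsilon)\binom{D+k}k$, and apply Lemma 3.1 with $\varepsilon/2$. For parameters $\delta,\eta>0$, take the heavy and light columns
$$(\sqrt{\nu_j}\,e_j,\ 0)\quad(j\in[k]),\qquad\eta\,(b_i,\ \delta\langle\xi,b_i\rangle)\quad(i\in[D]).$$
The rank is $k+1$, since the $b_i$ span $\mathbb R^k$ and $\xi\neq0$. The *level* of a solution is its number of heavy columns. Let $\mathcal L$ consist of the solutions of level zero. Each spans the hyperplane normal to $(\delta\xi,-1)$, so each has error
$$F=\frac{\delta^2\|\xi\|_\nu^2}{1+\delta^2\|\xi\|_2^2}.$$

Let $T$ have level $h\le k-1$, and let $(y,y_0)$ be a unit vector orthogonal to its columns. The heavy columns alone give $f(T)\ge\|y\|_\nu^2$. Lemma 3.1 applies with $s=-\delta y_0$. With $c=(1-\varepsilon/2)\beta_h\delta^2\|\xi\|_\nu^2$, it gives
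$$\|y\|_\nu^2\ge cy_0^2\ge c\big(1-\|y\|_\nu^2/\nu_{\min}\big).$$
For sufficiently small $\delta$, independently of $\eta$, we obtain
$$f(T)\ge\frac c{1+c/\nu_{\min}}\ge(1-\varepsilon)\beta_hF.\tag{2}$$

The solution of level $k$ has error $\eta^2\delta^2\sum_i\langle\xi,b_i\rangle^2$, which bounds $\tau$ from above. Choose $\eta$ so small that $\alpha\tau<(1-\varepsilon)F$. By (2), every $\alpha$-approximate solution then has level $k$.

A $p$-swap changes the level by at most $p$. Just before a path first reaches level $k$, its level lies in $[k-p,k-1]$, so (2) proves the second property. If $p=k-1$, a step leaving level zero arrives at a level in $[1,k-1]$, where $\beta_h=2$. This proves the third. ∎

### The upper bound on height

Suppose two solutions share a set $U$ and continue with different columns $a$ and $a'$. We join $a$ to $a'$ by a short chain in which consecutive columns can be selected together cheaply, and then recurse. To lose only $O(k)$ in total, we keep the loss at deficit $r$ to $1+1/r$ plus a summable term. The next inequality makes this possible.

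**Lemma 3.3.** *The polynomial $tE_k(z)+E_{k+1}(z)$ is stable. If $U$ has deficit $r\ge1$, then $\Delta_j^U\ge0$ for all $j\notin U$. If $r\ge2$ and $a,b\notin U$ are distinct, then $\kappa_{ab}=\pi_b^{U+a}/\pi_b^U$ lies in $(0,1]$, and*
$$\Big|\sqrt{\kappa_{ab}\Delta_b^{U+a}}-\sqrt{\Delta_b^U}\Big|\le\sqrt{(1-\kappa_{ab})\Delta_a^U}.\tag{3}$$

Set $\Lambda_2=257$, and set $\Lambda_r=1+(1+6r^{-1/3})/(r-2)$ for $r\ge3$. Then $\Lambda_r\ge1+1/(r-1)$, and for an absolute constant $C_0$,
$$\prod_{r=2}^k\Lambda_r=257(k-1)\prod_{r=3}^k\Big(1+\frac{6r^{-1/3}}{r-1}\Big)\le C_0k.$$

**Lemma 3.4.** *Let $U$ have deficit $r\ge2$, and let $a,a'\notin U$ be distinct with $\gamma(U+a),\gamma(U+a')\le L$. There are indices $a=c_0,\dots,c_l=a'$ outside $U$, with consecutive indices distinct, such that $\gamma(U+c_i+c_{i+1})\le\Lambda_rL$ for all $i<l$.*

**Definition 3.5.** *Given $L>0$, put $B_1=L$ and $B_{t+1}=\Lambda_{k-t+1}B_t$ for $1\le t<k$. A solution $S\supseteq U$ is $L$-admissible over $U$ if the elements of $S\setminus U$ can be added to $U$ one at a time so that each newly formed set $W$ has $\gamma(W)\le B_{|W|}$.*

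A $\gamma$-greedy step from a set of size $t\ge1$ preserves these bounds, because $1+1/(k-t)\le\Lambda_{k-t+1}$.

**Lemma 3.6.** *Any two solutions that are $L$-admissible over the same set are joined by a single-swap path whose errors are at most $B_k\le C_0kL$.*

**Theorem 3.7.** *There is an absolute constant $C$ such that the following hold for every matrix and every solution $S$.*

1. *Every solution $S'$ is joined to $S$ by a single-swap path with errors at most $Ck\max\{f(S),f(S')\}$.*
2. *For $1\le p\le k-1$, some $p$-swap path of height at most $C(k-p+1)$ leads from $S$ to a $(k+1)$-approximate solution.*
3. *For $k/2\le p\le k-1$ and $\varepsilon>0$, some $p$-swap path of height at most $(1+\varepsilon)(k-p+1)$ leads from $S$ to a $(1+1/\varepsilon)(k+1)^2$-approximate solution.*

*Proof.* By Lemma 3.3, $\gamma$ is nondecreasing under inclusion. Thus $S$ and $S'$ are $L$-admissible over $\emptyset$ for $L=\max\{f(S),f(S')\}$. Part 1 follows from Lemma 3.6.

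In parts 2 and 3, we may assume that $S$ does not already meet the target ratio. For $p<k/2$, part 2 follows by joining $S$ to $S^\circ$, since $k\le2(k-p+1)$.

Now let $p\ge k/2$ and $h=k-p$. Fix $R\subset S$ of size $p$. Starting with $J=\emptyset$, add $h$ random indices to $J$. When $|J|=i$, choose $j\notin R\cup J$ with probability $\pi_j^{R\cup J}/(h-i)$.

By (1), this step multiplies $\gamma(R\cup J)$ by $1+1/(h-i)$ in expectation. Repeated use of $\kappa\le1$ gives $\pi_j^{R\cup J}\le\pi_j^J$. Since $\Delta_j^J\ge0$, the step multiplies $\gamma(J)$ by at most the same factor in expectation. At the end,
$$\mathbb Ef(R\cup J)=(h+1)\gamma(R)\le(h+1)f(S),\qquad\mathbb E\gamma(J)\le(h+1)\tau.$$
Hence some outcome satisfies
$$\frac{f(R\cup J)}{f(S)}+\varepsilon\frac{\gamma(J)}\tau\le(1+\varepsilon)(h+1).$$
Let $T$ be a $\gamma$-greedy completion of this $J$. Since $h\le p$, the sequence $S,\ R\cup J,\ T$ is a $p$-swap path. Moreover,
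$$f(T)\le(p+1)\gamma(J)\le(1+1/\varepsilon)(k+1)^2\tau.$$
This proves part 3.

For part 2, take $\varepsilon=1$ and $L=2(h+1)\tau$. Then $\gamma(J)\le L$, so both $T$ and $S^\circ$ are $L$-admissible over $\emptyset$. Lemma 3.6 joins them with errors at most $2C_0k(h+1)\tau\le2C_0(h+1)f(S)$. Thus $C=2C_0$ suffices. ∎

### The upper bound on slope

Fix $\rho>2$ and a starting solution. Put $\phi=(\rho-2)/(\rho-1)$ and $r_0=\lceil2/\phi\rceil$. Let $\mathcal X$ be the family of solutions reachable by single-swap paths of slope at most $\rho$. A *face* is a subset of a member of $\mathcal X$. For a face $U$, let
$$N(U)=\{j\notin U:U+j\text{ is a face}\}.$$
If $W\supseteq U$ is a face, then $N(W)\subseteq N(U)$.

We will build a good solution inside $\mathcal X$ one column at a time. The set $N(U)$ carries at least a $\phi$ fraction of the mass in (1), which already gives ratio $(k+1)^{1/\phi}$. To obtain $O(k)$, we increase the weights of the available columns until they carry almost all of the mass, and lower these weights as the solution grows.

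For $z\in\mathbb R_{>0}^d$, let $\gamma(U;z)$, $\pi_j^U(z)$ and $\Delta_j^U(z)$ refer to the matrix whose $j$-th column is scaled by $\sqrt{z_j}$. Faces always refer to the original matrix. Equation (1) and Lemma 3.3 apply to the scaled matrix. The function $\gamma(U;z)=\partial^UE_{k+1}(z)/\partial^UE_k(z)$ is homogeneous of degree one and does not depend on the weights in $U$. For $|U|<k$ and $j\notin U$, differentiation gives
$$z_j\frac{\partial\gamma(U;z)}{\partial z_j}=\pi_j^U(z)\Delta_j^U(z)\ge0.\tag{4}$$
Thus $\gamma(U;z)$ is nondecreasing in every weight, which is also immediate when $|U|=k$. Let $z^{N,w}$ equal $w$ on $N$ and $1$ elsewhere.

**Lemma 3.8.** *Let $U$ be a face of deficit $r\ge1$. If $z_j=w$ on $N(U)$ and $0<z_j\le w$ elsewhere, then $\sum_{j\in N(U)}\pi_j^U(z)\ge\phi r$.*

**Lemma 3.9.** *Fix $N\subseteq[d]$ and a set $W$ with $|W|<k$. Let $\Phi(w)$ be either $\gamma(W;z^{N,w})$ or $\sum_{j\in N\setminus W}\pi_j^W(z^{N,w})$. Then $\Phi$ is nondecreasing on $(0,\infty)$, and for $w>0$ and $x>1$,*
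$$\Phi(w)+\frac{w\Phi'(w)}x\le\Phi\Big(\frac{wx}{x-1}\Big).$$

For a face $U$, write
$$\Gamma_U(w)=\gamma(U;z^{N(U),w}),\qquad M_U(w)=\sum_{j\in N(U)}\pi_j^U(z^{N(U),w}).$$

**Lemma 3.10.** *If $U$ is a face of deficit $r\ge1$ and $w\ge1$, then $M_U(w)\ge r-r_0-rw^{-\phi/2}$.*

**Theorem 3.11.** *For every $\rho>2$ there is a constant $C_\rho$ with the following property. For every matrix and every starting solution, some single-swap path of slope at most $\rho$ reaches a solution of error at most*
$$\min\big\{C_\rho k,\ (k+1)^{1+1/(\rho-2)}\big\}\,\tau.$$

*Proof.* Let $U$ be a face of deficit $r\ge1$, let $w\ge1$, and put $z=z^{N(U),w}$. By (4),
$$\sum_{j\in N(U)}\pi_j^U(z)\Delta_j^U(z)=w\Gamma_U'(w).$$
Averaging gives an index $j\in N(U)$ with
$$\Gamma_{U+j}(w)\le\gamma(U+j;z)\le\Gamma_U(w)+\frac{w\Gamma_U'(w)}{M_U(w)}.\tag{5}$$
The first inequality uses $N(U+j)\subseteq N(U)$ and monotonicity in the weights.

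First take $w=1$. By (1), $\Gamma_U'(1)\le\gamma(U)$, and Lemma 3.8 gives $M_U(1)\ge\phi r$. Iterating (5), every face $U$ of deficit $r$ extends to a member of $\mathcal X$ with error at most
$$\gamma(U)\prod_{l=1}^r\Big(1+\frac1{\phi l}\Big)\le(r+1)^{1/\phi}\gamma(U),\tag{6}$$
by Bernoulli's inequality. Taking $U=\emptyset$ proves the second bound. It also proves the first when $k\le r_0$.

For $k>r_0$, set $w_{r_0}=1$. For $r>r_0$, define
$$x_r=\max\big\{\phi r,\ r-r_0-rw_{r-1}^{-\phi/2}\big\},\qquad w_r=w_{r-1}\frac{x_r}{x_r-1}.$$
Then $2\le x_r\le r$. By Lemmas 3.8 and 3.10, every face of deficit $r$ has $M_U(w_{r-1})\ge x_r$. Inequality (5) and Lemma 3.9 therefore give a face $U+j$ with
$$\Gamma_{U+j}(w_{r-1})\le\Gamma_U(w_r).$$
Starting from $\emptyset$, we reach a face $U$ of deficit $r_0$ with
$$\gamma(U)=\Gamma_U(1)\le\Gamma_\emptyset(w_k)\le w_k\gamma(\emptyset)\le w_k\tau.$$

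It remains to bound $w_k$. Since $x_r\le r$, we have $w_r\ge r/r_0$, and hence $r-x_r=O_\phi(r^{1-\phi/2})$. Since also $x_r-1\ge\phi r/2$,
$$\frac{w_r}{w_{r-1}}=\frac r{r-1}+\frac{r-x_r}{(x_r-1)(r-1)}=\frac r{r-1}+O_\phi(r^{-1-\phi/2}).$$
The last terms are summable, so $w_k=O_\phi(k)$. Applying (6) to $U$ completes the proof. ∎

## 4 Conclusion

From an arbitrary start, improving swaps cannot guarantee any finite ratio for CSS, even when they exchange all but one of the selected columns. The required total increase in error is a factor $\Theta(k-p+1)$, and the threshold for one step is $2$. We have not settled the boundary case $\rho=2$ or the leading constant of the height for $p<k/2$. It also remains open whether paths meeting these bounds can be found in time $nd\cdot\mathrm{poly}(k)$.

## A Appendix

### A.1 Missing Proofs

**Proof of Lemma 3.1.** Choose successively finer partitions $\Pi_0,\dots,\Pi_{k-1}$ of $[k]$, where $\Pi_h$ has $h+1$ blocks. Choose $\nu$ so that every block of $\Pi_{k-p}$ has weight $1/(k-p+1)$. Then the total weight is $1$, and every block of $\Pi_h$ has weight at most $1/\beta_h$.

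Let $V_h$ consist of the vectors $v$ that are constant on the blocks of $\Pi_h$ and satisfy $\sum_j\nu_jv_j=0$. These spaces are nested, and $\dim V_h=h$. Choose $\xi$ close to $\mathbf 1$ with pairwise distinct entries. We claim that, for $|J|=h$ and $(y,s)\ne0$,
$$y_J=0,\quad y-s\xi\in V_h\quad\Longrightarrow\quad\|y\|_\nu^2>(1-\varepsilon)\beta_hs^2\|\xi\|_\nu^2.\tag{7}$$

This is clear if $s=0$. If $J$ contains two indices $j,j'$ from one block, then $s(\xi_j-\xi_{j'})=0$, so $s=0$.

Otherwise, $J$ meets all blocks except one, say $B$. Restriction from $V_h$ to $\mathbb R^J$ is then injective, hence bijective. Thus $y=sY_J\xi$ for a linear map $Y_J$ that does not depend on $\xi$. The vector $Y_J\mathbf 1$ is constant on blocks, vanishes outside $B$, and has weighted mean $1$. It therefore equals $\mathbf 1_B/\nu(B)$, whose squared norm is $1/\nu(B)\ge\beta_h\|\mathbf 1\|_\nu^2$. There are finitely many sets $J$, so continuity gives (7) for $\xi$ close enough to $\mathbf 1$. Fix such a $\xi$.

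Choose a basis $\psi_1,\dots,\psi_k$ such that $\psi_1,\dots,\psi_{k-h}$ span the Euclidean orthogonal complement of $V_h$ for every $h$. Put
$$b(t)=\sum_{l=1}^kt^{l-1}\psi_l,\qquad b_i=b(i\theta),\qquad\theta>0.$$
Any $k$ of these vectors are independent by the Vandermonde determinant. The span of $\{b_i:i\in I\}$ contains divided differences of $b$ of orders $0,\dots,k-h-1$. As $\theta\to0$, these tend to $\psi_1,\dots,\psi_{k-h}$.

Suppose the lemma failed along a sequence $\theta\to0$. Pass to a subsequence on which $I$ and $J$ are fixed and the violating pairs $(y,s)$, scaled to unit length, converge. The limit satisfies the hypotheses of (7) and violates its strict conclusion, a contradiction. ∎

**Proof of Lemma 3.3.** Let $v_j$ be the columns of $K^{1/2}$. By (F1), the polynomial
$$\det\Big(tI+\sum_jz_jv_jv_j^\top\Big)=\sum_{l=0}^dE_l(z)t^{d-l}$$
is stable. In the variable $t$, differentiate $d-k-1$ times, invert, differentiate $k$ times, and invert again. The result is $\pm(ctE_k+c'E_{k+1})$ with $c,c'>0$. Rescaling shows that $G=tE_k+E_{k+1}$ is stable.

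Write $\Delta_j=\Delta_j^U$. Apply (F2) to $\partial^UG$ in the variables $z_a,z_b$, at $z=\mathbf 1$ and $t=-\gamma(U)-u$. At $u=0$, this gives $\Delta_a\Delta_b\ge0$ for all distinct $a,b$. Some $\Delta_j$ is positive by (1), so all are nonnegative.

For $r\ge2$, note that
$$\kappa=\kappa_{ab}=\frac{P(U)P(U+a+b)}{P(U+a)P(U+b)}>0.$$
With $\omega=\Delta_a+\Delta_b^{U+a}$, (F2) reads $(\Delta_a-u)(\Delta_b-u)\ge-\kappa u(\omega-u)$. Equivalently,
$$(1-\kappa)u^2-(\Delta_a+\Delta_b-\kappa\omega)u+\Delta_a\Delta_b\ge0\qquad(u\in\mathbb R).$$
Thus $\kappa\le1$, and the discriminant is nonpositive. The latter condition says
$$\big|\kappa\Delta_b^{U+a}-\Delta_b-(1-\kappa)\Delta_a\big|\le2\sqrt{(1-\kappa)\Delta_a\Delta_b}.$$
So $\kappa\Delta_b^{U+a}$ lies between the two numbers $(\sqrt{\Delta_b}\pm\sqrt{(1-\kappa)\Delta_a})^2$, which implies (3). ∎

**Proof of Lemma 3.4.** Write $g=\gamma(U)$, $\pi_j=\pi_j^U$ and $\Delta_j=\Delta_j^U$. Set $\kappa_{aa}=0$ and $\Delta_a^{U+a}=0$. By (1),
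$$\sum_j\pi_j\kappa_{aj}=r-1,\qquad\sum_j\pi_j(1-\kappa_{aj})=1.$$
Define vectors by $y_j=\sqrt{\pi_j\Delta_j}$ and $y_j^a=\sqrt{\pi_j\kappa_{aj}\Delta_j^{U+a}}$. Equations (1) and (3) give
$$\|y^a\|_2^2=\gamma(U+a)\le L,\qquad\|y^a-y\|_2^2\le\Delta_a\le L-g.$$
The same holds for $a'$.

Put $\mu_j=\pi_j\min\{\kappa_{aj},\kappa_{a'j}\}$. Then $\mu_a=\mu_{a'}=0$ and $\sum_j\mu_j\ge r-2$. Furthermore,
$$\sum_j\mu_j\max\{\Delta_j^{U+a},\Delta_j^{U+a'}\}\le\sum_j\max\{y_j^a,y_j^{a'}\}^2\le L\min\big\{2,\ 1+2\sqrt{1-g/L}\big\}.\tag{8}$$
For the second term in the minimum, use $\max\{u,v\}^2=\frac12(u^2+v^2+|u-v|(u+v))$ for $u,v\ge0$, followed by Cauchy–Schwarz.

Suppose $r\ge3$. Averaging (8) gives $c\notin U\cup\{a,a'\}$ with
$$\max\{\gamma(U+a+c),\gamma(U+a'+c)\}\le L\Big(1+\frac{\min\{2,1+2\sqrt{1-g/L}\}}{r-2}\Big).\tag{9}$$
Let $\epsilon=r^{-1/3}$. If $1-g/L\le9\epsilon^2$, the chain $a,c,a'$ proves the lemma.

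Otherwise $g<(1-9\epsilon^2)L$. Averaging with weights $\pi_j\kappa_{aj}$ gives $c\ne a$ with
$$\Delta_c^{U+a}+\epsilon\Delta_c\le\frac{(1+\epsilon)L}{r-1}.$$
Hence $\gamma(U+a+c)\le\Lambda_rL$. Also $\Delta_c\le3\epsilon^2L$, so $\gamma(U+c)\le(1-6\epsilon^2)L$. Choose $c'$ for $a'$ in the same way. If $c=c'$, we are done. If not, apply (9) to $c,c'$ with $(1-6\epsilon^2)L$ in place of $L$. It gives an index $e$ such that both $\gamma(U+c+e)$ and $\gamma(U+c'+e)$ are at most
$$(1-6\epsilon^2)\Big(1+\frac2{r-2}\Big)L\le L.$$
The chain $a,c,e,c',a'$ has the required property.

Finally, suppose $r=2$. If $\kappa_{aa'}\ge1/64$, then (3) gives $\Delta_{a'}^{U+a}\le256L$, so the chain $a,a'$ works.

For the remaining case, let $H$ be the Hessian of $\partial^UE_k$, and put $u_i=e_i/P(U+i)$ for $i\notin U$. Then $\mathbf 1^\top Hu_i=1$. By (F3), $-H$ is positive semidefinite on the span of the differences $u_i-u_j$. Since
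$$-(u_i-u_j)^\top H(u_i-u_j)=2\kappa_{ij}/P(U),$$
the function $\sqrt{\kappa_{ij}}$ satisfies the triangle inequality. Thus $\kappa_{aa'}<1/64$ implies $|\kappa_{aj}-\kappa_{a'j}|\le1/4$ for all $j$. It follows that $\sum_j\mu_j\ge1-\frac14\sum_j\pi_j=\frac12$. Averaging (8) now gives a chain $a,c,a'$ with both potentials at most $5L$. ∎

**Proof of Lemma 3.6.** Use induction on the deficit $r$ of the common set $U$, which we may take to be at least one. If $r=1$, the two solutions are equal or adjacent, and both have error at most $B_k$.

Let $r\ge2$ and $t=|U|+1$. Let $a,a'$ be the first elements in admissible orderings of the two solutions $S,S'$. If $a=a'$, apply induction over $U+a$. Otherwise, Lemma 3.4 gives a chain $a=c_0,\dots,c_l=a'$ with
$$\gamma(U+c_i+c_{i+1})\le\Lambda_rB_t=B_{t+1}.$$
Let $T_i$ be a $\gamma$-greedy completion of $U+c_i+c_{i+1}$. It is $L$-admissible over both $U+c_i$ and $U+c_{i+1}$. Each consecutive pair in $S,T_0,\dots,T_{l-1},S'$ is therefore admissible over a common set of deficit $r-1$. Join these pairs by induction. ∎

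**Proof of Lemma 3.8.** Use induction on $r$. For $r=1$, choose $a$ with $U+a\in\mathcal X$. Every $j\notin U\cup N(U)$ satisfies
$$f(U+j)>\rho f(U+a)\ge\rho\gamma(U),$$
so $\Delta_j^U>(\rho-1)\gamma(U)$. By (1), these indices have total unweighted mass at most $1/(\rho-1)=1-\phi$. Since $\pi_j^U(z)$ is proportional to $z_jP(U+j)$, the given weights can only increase the share of $N(U)$.

For $r\ge2$, put $N=N(U)$ and $M=\sum_{a\in N}\pi_a^U(z)>0$. Let $H_{ab}=\pi_a^U(z)\pi_b^{U+a}(z)$ for distinct $a,b\notin U$, and let $H_{aa}=0$. Up to a positive factor, $H$ is the Hessian at $\mathbf 1$ of $\partial^UE_k$ for the scaled matrix. By (1),
$$\mathbf 1^\top H\mathbf 1=r(r-1),\qquad\mathbf 1^\top H\mathbf 1_N=(r-1)M.$$
For each $a\in N$, the induction hypothesis applies to $U+a$ with the same weights, since $N(U+a)\subseteq N$. Therefore $\mathbf 1_N^\top H\mathbf 1_N\ge\phi(r-1)M$. Now (F3) gives $(r-1)^2M^2\ge\phi r(r-1)^2M$, so $M\ge\phi r$. ∎

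**Proof of Lemma 3.9.** Put $\tilde P(w)=\partial^WE_k(z^{N,w})$ and $\tilde Q(w)=\partial^WE_{k+1}(z^{N,w})$. By Lemma 3.3 and (F1), both $t\tilde P+\tilde Q$ and $\tilde P$ are stable. Since $\tilde P\neq0$ has nonnegative coefficients, its roots are real numbers $-\mu_i\le0$.

The two choices of $\Phi$ are $\tilde Q/\tilde P$ and $w\tilde P'/\tilde P=\sum_iw/(w+\mu_i)$. Both have nonnegative imaginary part on the upper half-plane. For the first, a negative imaginary part would make $t=-\tilde Q/\tilde P$ a zero forbidden by stability.

A real rational function with this property has only simple real poles with negative residues, and its polynomial part is affine with nonnegative slope. Hence
$$\Phi(w)=c+bw-\sum_i\frac{c_i}{w+\mu_i},\qquad b,c_i,\mu_i\ge0.$$
In particular, $\Phi$ is nondecreasing. Put $w^+=wx/(x-1)$, so that $w^+-w=w^+/x$. The claimed inequality holds for the linear term because $w^+\ge w$. For each pole term, it follows from
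$$\frac1{w+\mu}-\frac1{w^++\mu}=\frac{w^+}{x(w+\mu)(w^++\mu)}\ge\frac w{x(w+\mu)^2}.$$
∎

**Proof of Lemma 3.10.** Keep $N=N(U)$ fixed. For a face $W\supseteq U$ of deficit $l\ge1$, define
$$m_W(v)=\sum_{j\notin N\cup W}\pi_j^W(z^{N,v}).$$
Then $m_W\le l$ and $m_U(w)=r-M_U(w)$. Lemma 3.9 applies to $l-m_W$, so $m_W$ is nonincreasing.

Draw a solution $S\supseteq W$ with probability proportional to $\det(K_S)v^{|S\cap N|}$. Then $m_W(v)$ is the expectation of $|S\setminus(N\cup W)|$, and $vm_W'(v)$ is its covariance with $|S\cap N|$. For $l\ge2$, this gives
$$-vm_W'(v)=\sum_{a\in N\setminus W}\pi_a^W(z^{N,v})\big(m_W(v)-m_{W+a}(v)\big),$$
where $m_{W+a}$ is defined by the same formula whether or not $W+a$ is a face. Every summand is nonnegative, because $\kappa\le1$ in Lemma 3.3.

For $v\ge1$, Lemma 3.8 shows that $N(W)\subseteq N\setminus W$ has mass at least $\phi l$. Hence, if $\phi l>1$, some $a\in N(W)$ satisfies
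$$m_{W+a}(v)\ge m_W(v)+\frac{vm_W'(v)}{\phi l}\ge m_W\Big(\frac{v\phi l}{\phi l-1}\Big).\tag{10}$$
The second inequality is Lemma 3.9.

Let $l_0=\max\{r_0,\lceil rw^{-\phi/2}\rceil\}$. Since $l_0\le r_0+rw^{-\phi/2}$, it suffices to prove $m_U(w)\le l_0$. This is immediate if $l_0\ge r$.

Otherwise, put $v_{l_0}=1$ and $v_l=v_{l-1}\phi l/(\phi l-1)$ for $l_0<l\le r$. Since $\phi l\ge2$ in this range,
$$v_r\le\exp\Big(\sum_{l=l_0+1}^r\frac2{\phi l}\Big)\le(r/l_0)^{2/\phi}\le w.$$
Starting at $U$, apply (10) with $v=v_{l-1}$ at each deficit $l=r,\dots,l_0+1$. We reach a face $W$ of deficit $l_0$ with
$$m_U(w)\le m_U(v_r)\le m_W(1)\le l_0.$$
∎
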